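# Transfer Learning Beyond the Root-n Rate: Exact Efficiency with Emerging Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear model is observed on $n$ complete records. A source of $N\gg n$ records is also available, but it never recorded some of the covariates, and their distribution is unknown. We show that such a source can improve the convergence rate, even for the coefficients of the unrecorded covariates, and we determine when and by how much. The covariates are bounded with a continuous component, and $N$ is polynomial in $n$. A linear or Poisson source is then worth $\kappa=\log(N/n)/\log\log(N/n)$ exactly known conditional moments. An explicit estimator extracts the information in $\kappa$ moments, and no estimator extracts more than is contained in $(1+\varepsilon)\kappa$. The rate improves if and only if a Fisher information of the covariate law is infinite. For one emerging variable with a positive density on an interval, the optimal rate is $\sqrt n\,\kappa$, and we find the optimal limiting variance. It depends neither on the noise level nor on whether the other coefficients of the two models agree. For emerging variables on a box, a faster rate is possible exactly in dimensions one and two. In that setting no exponential family allows more than $\sqrt n\log(N/n)$, and gamma and negative binomial sources attain this rate.

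## 1 Introduction

### 1.1 Problem setup and article frame

In data streams and medical studies, a covariate $Z$ often becomes available long after the other covariates $X$ and the response were first recorded. Following Lin and Li (2022), we call $X$ permanent and $Z$ emerging. The target model $Q$ has $n$ records containing $Z$. The source model $P$ has $N\gg n$ records without it.

Lin and Li link the two models through linear correlations $E[XY]$ estimated from historical data. They argue that even a dissimilar source then improves the convergence rate, up to the global rate $\sqrt{n+N}$, and they call this a variational Stein's paradox. Their proof treats the estimation error of the link as negligible. It therefore leaves open the question behind their work:

- *When every unknown quantity has to be estimated, can a source that never saw $Z$ improve the convergence rate in the target model, and what is the best rate?*

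A source whose law is unrelated to the unknowns of the target is only a randomization device, so some link is necessary. We assume that the models share the covariate law and the coefficient of $Z$. Their other parameters, and their response families, may differ. Historical data from the target population are a special case.

- *The rate can be improved. This requires correlations of growing polynomial degree, and the gain is governed by the irregularity of the covariate law. Under our conditions the global rate is never attained.*

For example, let $Y=\gamma+\theta Z+\text{normal noise}$, with $\theta\ne0$ and unknown noise variance, and let the source contain only values of $Y$. Suppose that $Z$ is uniform on $[-1,1]$, a fact the statistician does not know. Our estimator satisfies
$$
\sqrt n\,\frac{\log(N/n)}{\log\log(N/n)}\,(\widehat\theta-\theta)\to_d N(0,8\theta^2),\tag{1.1}
$$
and neither the rate nor the constant can be improved.

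Section 2 gives the models and the estimator, and Section 3 the main theorems. Section 4 treats other exponential families. Section 5 works out two examples, and Section 6 concludes. The proofs are in the Appendix.

### 1.2 Existing efficiency results and related issues

Robins et al. (1994, 1995) derived efficiency bounds for regression with missing covariates when the fraction of complete records stays away from zero. Bickel and Ritov (1993) studied the related problem of combining direct and indirect observations. Chatterjee et al. (2016) and Wang et al. (2018) use a fixed number of summaries from a reduced model. Balabdaoui and Chen (2026) combine matched and unmatched samples of proportional sizes. These works improve the asymptotic variance at the root-$n$ rate.

For arbitrary sample sizes, Risebrow and Berrett (2026) found minimax rates in linear regression with missing covariates. Their risk is a worst case over covariate and noise laws. For our pattern it contains a term of order $1/n$, however large $N$ is.

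Two recent papers obtain faster rates. Chen (2026) does so in parametric models, for parameters that the large sample identifies by itself. Tang et al. (2026) do so when an estimator computed from the large sample alone is nearly unbiased. In our problem the source alone does not identify $\theta$, because rescaling $Z$ is equivalent to rescaling $\theta$, and the target alone gives $\sqrt n$. To our knowledge, the rates between $\sqrt n$ and $\sqrt N$ found here are new.

Several tools are borrowed. Optimal instruments are due to Chamberlain (1987), and Newey (1988) used a growing number of moments for adaptive estimation. The variational form of Fisher information is in Huber (1981), and its polynomial truncations are in Jarrett (1984). Unbiased polynomial estimation and moment-matching lower bounds follow Cai and Low (2011) and Wu and Yang (2020). The effect of density singularities in parametric location models is classical (Ibragimov and Has'minskii, 1981).

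### 1.3 The models under study and main contributions

The target is a canonical generalized linear model (GLM), and the covariate law is nonparametric. The contributions are as follows.

(i) For linear and Poisson sources, we give an explicit estimator and a local asymptotic minimax bound for all estimators. Both are expressed through one information matrix (Theorems 3.1 and 3.2).

(ii) We give a necessary and sufficient condition for a faster rate (Corollary 3.3).

(iii) For densities that behave like a power at the edge of their support, we obtain the exact rate and constant, including the cost of an unknown error variance (Theorem 3.4).

(iv) We show how the response family affects the rate (Theorem 4.1). When $Z$ has a positive Lipschitz density on a box in $\mathbb R^{d_2}$, the best rates for linear combinations of the coefficients are:

| Source | $d_2=1$ | $d_2=2$ | $d_2\ge3$ |
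|---|---|---|---|
| logistic, binomial | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| linear, Poisson | $\sqrt n\,\dfrac{\log(N/n)}{\log\log(N/n)}$ | $\sqrt{n\log\log(N/n)}$ | $\sqrt n$ |
| gamma, negative binomial | $\sqrt n\,\log(N/n)$ | $\sqrt{n\log\log(N/n)}$ | $\sqrt n$ |

## 2 Polynomial-correlation transfer for GLMs

### 2.1 Models

**2.1.1 Data conditions.** Let $V=(X,Z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ have an unknown law $F$. The vector $X$ may contain an intercept. We observe $n$ i.i.d. copies of $(X,Z,Y^Q)$ and, independently, $N$ i.i.d. copies of $(X,Y^P)$. In both samples $V\sim F$, but $Z$ is deleted from the second. We write $E_x$ for expectation given $X=x$.

**2.1.2 GLMs.** Given $V$, the response $Y^Q$ follows a canonical GLM with linear predictor $\gamma^TX+\theta^TZ$. Its dispersion is known, except that a normal target may have unknown variance. Given $V$, the source response follows one of the models
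$$
Y^P\sim N(\mu,\sigma^2),\ \ \mu=\alpha^TV,\qquad\text{or}\qquad Y^P\sim\text{Poisson}(\mu),\ \ \mu=e^{\alpha^TV},\tag{2.1}
$$
where $\alpha=(\beta,\theta)$ and $\sigma^2$ is known or unknown.

The model may impose any of the equalities $\beta_j=\gamma_j$, and equality of the two variances. In the *historical case* the families coincide and all these equalities are imposed. In the *dissimilar case* none is imposed.

Let $\vartheta$ list the distinct unknown Euclidean parameters, and put $\dot\mu=\partial\mu/\partial\vartheta$. Let $e_\sigma$ be the unit vector of the coordinate $\sigma^2$, with $e_\sigma=0$ if there is no such coordinate. For a vector $h$, write $h_\sigma=e_\sigma^Th$. Let $S$ be the score for $\vartheta$ of one target record, and let $I=E[SS^T]$.

### 2.2 Exact relationships between the models

Define polynomials $M_j$ by
$$
\sum_{j\ge0}M_j(t,\delta)\,s^j/j!=\exp(ts+\delta s^2/2).
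$$
Put $U_j(y)=M_j(y,-\sigma^2)$ for a normal source, and $U_j(y)=y(y-1)\cdots(y-j+1)$ for a Poisson source. The following identity is classical.

**Lemma 2.1.** *We have $E[U_j(Y^P)\mid V]=\mu^j$. Hence, for every bounded function $\phi$,*
$$
E[\phi(X)U_j(Y^P)]=E[\phi(X)\mu^j].
$$

**Remark 2.1.** The source estimates the left side, and the target covariates estimate the right side. The linear correlations of Lin and Li (2022) are the left sides with $j=1$ and $\phi(x)=x$.

For a degree $k$, let $U=(U_0,\dots,U_k)^T$ and $u=u(\mu)=(1,\mu,\dots,\mu^k)^T$. Define
$$
D=u'(\mu)\dot\mu^T+\tfrac12u''(\mu)e_\sigma^T,\qquad G(x)=E_x[uu^T],\qquad B(x)=E_xD,\qquad A=G^{-1}B,
$$
and
$$
J_k=E[B(X)^TA(X)],\qquad \mathcal I_k=I+J_k,\qquad v_k(\lambda)=\lambda^T\mathcal I_k^{-1}\lambda.\tag{2.2}
$$
Let $\mathcal P_k$ be the polynomials of degree at most $k$. Then $J_k$ has the variational form
$$
h^TJ_kh=E\sup_{0\neq p\in\mathcal P_k}\frac{\big(E_X[h^T\dot\mu\,p'(\mu)+\frac12h_\sigma p''(\mu)]\big)^2}{E_X[p(\mu)^2]}.\tag{2.3}
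$$
In particular, $J_k$ increases with $k$.

### 2.3 Transfer learning estimator

Put
$$
r=\log(N/n),\qquad \kappa=r/\log r,\qquad k=\lfloor\kappa\rfloor .
$$
Set aside $n_0=\lceil n/\log n\rceil$ pilot records from each sample.

*Step 1.* Estimate the target parameters by maximum likelihood on the target pilot. Estimate the remaining $\beta_j$ by equating the source pilot average of $X_jY^P$ with the target pilot average of $X_j\mu$. If $\sigma^2$ is still undetermined, estimate it by the difference of the pilot averages of $(Y^P)^2$ and $\mu^2$. Call the result $\widetilde\vartheta$. A tilde denotes evaluation at $\widetilde\vartheta$.

*Step 2.* Partition $\mathbb R^{d_1}$ into cubes of side $n^{-1/(2d_1)}$. Retain the cubes containing at least $n^{1/4}$ target pilot records. On each retained cube, let $\widehat G$ and $\widehat B$ be the averages of $\widetilde u\widetilde u^T$ and $\widetilde D$ over these records, and put $\widehat A=\widehat G^{-1}\widehat B$. Elsewhere put $\widehat A=\widehat B=0$. Let $\widehat{\mathcal I}$ be the target pilot average of
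$$
E_{\widetilde\vartheta}[\widetilde S\widetilde S^T\mid V]+\widehat B(X)^T\widehat A(X).
$$

*Step 3.* Let $\mathbb P_Q$ and $\mathbb P_P$ denote averages over the remaining records. Set
$$
\widehat\vartheta=\widetilde\vartheta+\widehat{\mathcal I}^{-1}\Big\{\mathbb P_Q\big[\widetilde S-\widehat A(X)^T\widetilde u\big]+\mathbb P_P\big[\widehat A(X)^T\widetilde U(Y^P)\big]\Big\}.\tag{2.4}
$$

If a step is undefined, set $\widehat\vartheta=0$. Apart from its pilot, the source enters only through the sums of $(Y^P)^j$, $j\le k$, in each cube. These can be accumulated in a data stream.

## 3 Asymptotic properties and key conditions

Fix $(\vartheta_0,F)$ and evaluate the quantities in (2.2) there. Conditions involving $x$ are required on a set of probability one.

- **C1.** $V$ is bounded and $E[VV^T]$ is nonsingular. The natural parameter of the target stays in a compact subset of the interior of its domain. Also $N/n\to\infty$ and $\log N=O(\log n)$.
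- **C2.** For some $c_0>0$ and every $x$, the law of $\mu$ given $X=x$ dominates $c_0$ times Lebesgue measure on some set of Lebesgue measure $c_0$.
- **C3.** The law of $Z$ given $X=x$ is Hölder continuous in $x$, of some positive order, for the Wasserstein-1 distance.

C2 asks for a continuous component. It allows atoms, but it excludes $\theta=0$ and purely discrete $Z$. C3 is automatic if $X$ takes finitely many values or is independent of $Z$. The estimator uses none of the constants in these conditions.

Both bounds are stated over the neighbourhoods
$$
\mathcal N_n=\big\{(\vartheta,F'):\ |\vartheta-\vartheta_0|\le n^{-1/4},\ F'\ll F,\ \|dF'/dF-1\|_\infty\le n^{-1/4}\big\}.
$$
These are much wider than $n^{-1/2}$, so the gains below are not superefficiency at a point. Every rate is understood uniformly over $\mathcal N_n$.

**Theorem 3.1.** *Assume C1–C3 and let $k=\lfloor\kappa\rfloor$. Along every sequence $(\vartheta_n,F_n)\in\mathcal N_n$,*
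$$
\sqrt n\,\mathcal I_k^{1/2}(\widehat\vartheta-\vartheta_n)\to_dN(0,\mathrm{Id}),\qquad \widehat{\mathcal I}-\mathcal I_k\to_p0.
$$

Thus Wald intervals based on $\widehat{\mathcal I}$ are asymptotically valid without knowledge of the rate.

**Theorem 3.2.** *Assume C1 and C2. Fix $\varepsilon>0$ and $\lambda\ne0$, and let $K=\lceil(1+\varepsilon)\kappa\rceil$. Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For any estimators $T_n$ based on both samples,*
$$
\liminf_{n\to\infty}\ \sup_{(\vartheta,F')\in\mathcal N_n}E\,\ell\Big(\sqrt{n/v_K(\lambda)}\,(T_n-\lambda^T\vartheta)\Big)\ge E\,\ell(\zeta),\qquad\zeta\sim N(0,1).
$$

Let $\mathcal H=\{h:\sup_kh^TJ_kh<\infty\}$, which is a linear space. When $h_\sigma=0$, the limit of (2.3) is a Fisher information in Huber's variational form. It belongs to the conditional law of $\mu$ moved with velocity $h^T\dot\mu$. For the intercept of a linear source, it is the average Fisher information for location of $\theta^TZ$ given $X$. So $\mathcal H$ consists of the directions of finite Fisher information.

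**Corollary 3.3.** *Assume C1–C3 and let $\lambda\ne0$.*

*(1) The parameter $\lambda^T\vartheta$ can be estimated with error $o_p(n^{-1/2})$ if and only if $\lambda\perp\mathcal H$. In that case (2.4) does so. Otherwise (2.4) attains the optimal asymptotic variance $\lim_kv_k(\lambda)>0$.*

*(2) For some constant $C$, no estimator converges faster than $\sqrt n\,e^{C\kappa}=\sqrt n\,(N/n)^{o(1)}$. In particular, the global rate is unattainable.*

Explicit rates depend on the edge of the support.

- **C4.** Given $X=x$, the variable $\mu$ lies in an interval $[\mu_-,\mu_+]$ of length $L=L(x)$ and has density
$$g_x(\mu)\{(\mu-\mu_-)(\mu_+-\mu)\}^a,$$
where $a>-1$ is fixed. The functions $g_x$ and $\xi_x(\mu)=E[\dot\mu\mid X=x,\mu]$ are Lipschitz in $\mu$. Both $g_x$ and $L$ are bounded away from $0$ and $\infty$. All bounds are uniform in $x$.

C4 implies C2. Put $\xi_\pm=\xi_X(\mu_\pm)$ and $\omega_\pm=g_X(\mu_\pm)L^{2a-1}$, and define
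$$
\Omega=\sum_\pm E[\omega_\pm\xi_\pm\xi_\pm^T],\qquad b_*=\sum_\pm\pm E[\omega_\pm\xi_\pm/L],\qquad c_*=\sum_\pm E[\omega_\pm/L^2].
$$
For $-1<a\le1$, let
$$
s(k)=\begin{cases}\dfrac{\Gamma(a+1)^2}{1-a}\,k^{2-2a},&a<1,\\[1ex]2\log k,&a=1,\end{cases}
\qquad
\Omega_*=\begin{cases}\Omega,&e_\sigma=0,\\[1ex] \Omega-\Big(1-\dfrac1{(2-a)^2}\Big)\dfrac{b_*b_*^T}{c_*},&e_\sigma\ne0.\end{cases}
$$
By Cauchy–Schwarz, $(2-a)^{-2}\Omega\preceq\Omega_*\preceq\Omega$. Write $\Omega_*^+$ for the Moore–Penrose inverse.

**Theorem 3.4.** *Assume C1, C3 and C4. Let $\lambda\ne0$ and $\lambda_\sigma=0$.*

*(1) If $a\le1$ and $\lambda$ is in the range of $\Omega$, then $s(k)v_k(\lambda)\to\lambda^T\Omega_*^+\lambda$ as $k\to\infty$. Along every sequence in $\mathcal N_n$,*
$$
\sqrt{n\,s(\kappa)}\;\lambda^T(\widehat\vartheta-\vartheta_n)\to_dN(0,\lambda^T\Omega_*^+\lambda).
$$
*At this normalization, no estimator has a smaller limiting maximal risk over $\mathcal N_n$, for any loss allowed in Theorem 3.2.*

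*(2) If $a>1$, or if $\lambda$ is not in the range of $\Omega$, the optimal rate is $\sqrt n$.*

**Corollary 3.5.** *Assume C1 and C3, and let every coordinate of $\theta$ be nonzero. Suppose that $Z$ given $X=x$ has a density on a fixed box that is Lipschitz and bounded away from zero, uniformly in $x$. Then C4 holds with $a=d_2-1$. Let $z_+$ and $z_-$ be the vertices that maximize and minimize $\theta^Tz$.*

*(1) If $d_2=1$, every coordinate of $(\beta,\theta)$ has optimal rate $\sqrt n\,\kappa$.*

*(2) If $d_2=2$, the optimal rate for $\lambda^T\alpha$ is $\sqrt{n\log\log(N/n)}$ when $\lambda$ is in the span of the vectors $(x,z_\pm)$, with $x$ in the support of $X$. Otherwise it is $\sqrt n$. The faster rate applies to $\theta^T(z_+-z_-)$ and, in a model with an intercept, to all other coordinates of $\beta$.*

*(3) If $d_2\ge3$, every nonzero linear combination of regression coefficients has optimal rate $\sqrt n$.*

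In the historical case, these statements about $\beta$ are statements about the target coefficient $\gamma$.

**Remark 3.1.** (i) The variance in Theorem 3.4(1) involves neither $I$ nor the value of $\sigma^2$. The proof shows that the score term in (2.4) is negligible. Thus the only responses that were observed together with $Z$ matter, to first order, only through the pilot estimator.

(ii) When $d_2=1$, the limiting variance for $\theta$ does not depend on which equalities $\beta_j=\gamma_j$ are imposed. A dissimilar source is then as good as an identical one.

(iii) Whether $\sigma^2$ is known does matter. Not knowing it multiplies the variance by at most $(2-a)^2$ and leaves the rate unchanged.

## 4 Extension to other exponential families

Replace (2.1) by any natural exponential family with known dispersion. Let its mean $\mu$ be a smooth function of $\alpha^TV$ with positive derivative. Suppose that its natural parameter stays in a compact subset of the interior of its domain. Define $J_k$ as before, with $e_\sigma=0$. The asymptotics of $v_k$ in Theorem 3.4, and the verification of C4 in Corollary 3.5, do not use the response family.

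**Theorem 4.1.** *Assume C1, C3 and C4.*

*(1) For every such family there is $C_0$ such that Theorem 3.2 holds with $K=\lceil C_0r\rceil$.*

*(2) For gamma and negative binomial sources with known shape $\nu$, put respectively*
$$
U_j(y)=\frac{\nu^jy^j}{\nu(\nu+1)\cdots(\nu+j-1)},\qquad U_j(y)=\frac{\nu^j\,y(y-1)\cdots(y-j+1)}{\nu(\nu+1)\cdots(\nu+j-1)}.
$$
*Then Theorem 3.1 holds with $k=\lfloor c_1r\rfloor$ for every sufficiently small $c_1>0$. In case (1) of Theorem 3.4, the optimal rate is therefore $\sqrt{n\,s(r)}$.*

*(3) For a binomial source with $m$ trials, let $U_j$ be the falling factorial scaled to have mean $\mu^j$. Then Theorems 3.1 and 3.2 hold with $k=K=m$, and the optimal rate is $\sqrt n$.*

This completes the table in Section 1.3.

## 5 Worked examples

Both examples concern the historical linear model with $X\equiv1$.

**Example 1.** Let $Z$ be uniform on $[-1,1]$, with orthonormal Legendre polynomials $\pi_j$. Then $E\pi_j'(Z)=\sqrt{2j+1}$ for odd $j$, and $E[Z\pi_j'(Z)]=\sqrt{2j+1}$ for even $j\ge2$. These expectations vanish for all other $j$. For known $\sigma^2$ and even $k$, formula (2.3) shows that the variance $v_k$ for $\theta$ is
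$$
\Big\{\frac1{3\sigma^2}+\frac{k(k+3)}{2\theta^2}\Big\}^{-1}\sim\frac{2\theta^2}{k^2}.
$$
This agrees with Theorem 3.4, where $a=0$ and $\Omega=\mathrm{Id}/(2\theta^2)$ on $(\gamma,\theta)$. For unknown $\sigma^2$, the $\theta$ entry of $\Omega_*$ is one quarter of that of $\Omega$. This gives (1.1).

**Example 2.** Let $Z=0$ with probability $1/2$, and let $Z$ be uniform on $[1,2]$ otherwise. Take $\gamma=0$, $\theta=1$ and $\sigma^2$ known. In (2.3) use $p(\mu)=\mu T_{k-1}(2\mu-3)$, where $T_{k-1}$ is the Chebyshev polynomial. Then $Ep^2\le2$, and integration by parts gives
$$
E[(h_\gamma+h_\theta Z)p'(Z)]=\tfrac12h_\gamma T_{k-1}(-3)+O(|h|).
$$
Since $|T_{k-1}(-3)|\ge5^{k-1}/2$ and $I\succ0$, we obtain $25^kh_\gamma^2\le Ch^T\mathcal I_kh$. Thus $\widehat\gamma$ converges at least at the rate $\sqrt n\,5^\kappa$. Corollary 3.3(2) is therefore sharp up to the value of $C$.

## 6 Conclusions and future works

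A source without the emerging variables can improve the convergence rate, as Lin and Li (2022) hoped, and it need not share the other coefficients of the target. The gain occurs exactly when the relevant Fisher information of the covariate law is infinite. Its size is set by the number of conditional moments that the source reveals.

The results are asymptotic. Since $\kappa$ grows slowly, a practical choice of degree should also reflect the noise level, and we have not studied this numerically. The theory requires a correctly specified source family and a common covariate law. Theorems 3.1 and 3.2 determine the exact constant when $v_k$ is regularly varying, but they leave a gap when it decays geometrically. Unknown covariate shift, unbounded covariates, superpolynomial $N$, and the exact constant in Theorem 4.1(2) for $a<1$ remain open.

## References

Balabdaoui, F. and Chen, J. (2026). Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649.

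Bickel, P. J. and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. *Theory Probab. Appl.*, **38**, 194–213.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, **39**, 1012–1041.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, **34**, 305–334.

Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.*, **111**, 107–117.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

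DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, **1**, 361–379.

Jarrett, R. G. (1984). Bounds and expansions for Fisher information when the moments are known. *Biometrika*, **71**, 101–113.

Lin, L. and Li, W. (2022). A correlation-ratio transfer learning and variational Stein's paradox. arXiv preprint.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics*, **38**, 301–339.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J. M., Hsieh, F. and Newey, W. (1995). Semiparametric efficient estimation of a conditional density with missing or mismeasured covariates. *J. Roy. Statist. Soc. B*, **57**, 409–424.

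Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, **89**, 846–866.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tang, Y., Yan, X. and Ma, Y. (2026). A rate-adaptive estimator using external data. arXiv:2612.05030.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, C., Chen, M.-H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. *Canad. J. Statist.*, **46**, 123–146.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

## 7 Appendix

### 7.1 Stein's paradox and the dimension threshold

On a box of dimension $d$, the density of $\theta^TZ$ at distance $t$ from the edge is of order $t^{d-1}$. For $d=1$ it jumps. For $d\ge2$ its Fisher information is finite exactly when $\int_0^1t^{d-3}dt<\infty$. The same integral decides whether $E|\zeta|^{-2}<\infty$ for a standard normal vector in $\mathbb R^d$. The estimator of James and Stein (1961) needs this integral to converge, whereas our gain needs it to diverge.

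Our threshold also depends on the shape of the support. For the uniform law on a ball, $a=(d-1)/2$, and Theorem 3.4 gives a gain exactly when $d\le3$.

### 7.2 Auxiliary lemmas

The constants $C,c>0$ may change from line to line and do not depend on $n,k,j,x$. We write $\epsilon_n$ for any bound of the form $C^kn^{-c}$. A product $C^k\epsilon_n$ is again of this form. By C1, $\kappa=o(\log n)$, so $\epsilon_n\to0$ whenever $k=O(\kappa)$.

We have $M_j(t,\delta)=E(t+\sqrt\delta\,\zeta)^j$, with an imaginary root when $\delta<0$. Hence
$$
\partial_tM_j=jM_{j-1},\qquad\partial_\delta M_j=\tfrac12j(j-1)M_{j-2},\qquad|M_j(t,\delta)|\le\big(|t|+\sqrt{j|\delta|}\big)^j.\tag{A.1}
$$
Let $m(V;\vartheta,\vartheta')$ be the conditional mean under $\vartheta$ of $U(Y^P)$, where $U$ is formed at $\vartheta'$. For a normal source,
$$
E[e^{sY^P-\sigma'^2s^2/2}\mid V]=e^{s\mu+(\sigma^2-\sigma'^2)s^2/2}.
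$$
Together with the Poisson factorial moments, this gives
$$
m(V;\vartheta,\vartheta')=\big(M_j(\mu_\vartheta,\sigma^2-\sigma'^2)\big)_{j\le k},\tag{A.2}
$$
where the second argument is $0$ in the Poisson case. Taking $\vartheta'=\vartheta$ proves Lemma 2.1. The derivative of $m$ in $\vartheta$ at $\vartheta'=\vartheta$ is $D$.

**Lemma A.1.** *Assume C1 and C2. Let $1\le k=O(\log n)$, and let $\vartheta,\vartheta'$ be within $2n^{-1/4}$ of $\vartheta_0$.*

*(a) $\|G(x)^{-1}\|+\|A(x)\|\le C^k$.*

*(b) $m$ and its first two derivatives in $(\vartheta,\vartheta')$ are bounded by $C^k$.*

*(c) With $U$ formed at $\vartheta'$, we have $E_\vartheta[|U(Y^P)|^2\mid V]\le(Ck)^k$.*

*(d) $\mathcal I_2\succ0$, and $\mathcal I_1\succ0$ if $e_\sigma=0$.*

*Proof.* (a) Let $p\in\mathcal P_k$ with $E_xp(\mu)^2=1$. By C2 and Chebyshev's inequality, $|p|\le\sqrt2/c_0$ on a set $E$ of measure at least $c_0/2$ inside a fixed interval $[-R,R]$. The Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) gives
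$$
\sup_{[-R,R]}|p|\le(8R/|E|)^k\sup_E|p|\le C^k.
$$
Expanding in Chebyshev polynomials shows that the coefficients of $p$ are at most $C^k$. This bounds $G^{-1}$, and clearly $\|B\|\le C^k$.

(b) This follows from (A.1) and (A.2), because $k|\sigma^2-\sigma'^2|$ is bounded.

(c) For a normal source, use (A.1) and $E[|Y^P|^{2j}\mid V]\le(Cj)^j$. For a Poisson source,
$$
E[U_j^2\mid V]=\sum_{i\le j}\binom ji^2i!\,\mu^{2j-i}\le C^jj!.
$$

(d) Suppose $h^T\mathcal I_2h=0$. Since $h^TIh=0$, the vector $h$ vanishes on all target coordinates, including $\theta$. Taking $p(\mu)=\mu$ in (2.3) gives $h_\beta^TX=0$ almost surely, so $h_\beta=0$. Taking $p(\mu)=\mu^2$ gives $h_\sigma=0$. The last step is not needed if $e_\sigma=0$. $\square$

The next lemma is the source of the exact constants.

**Lemma A.2.** *Let $w_a(t)=(1-t^2)^a$ on $[-1,1]$, with $a>-1$. Let $g>0$ and $b$ be Lipschitz. Put*
$$
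\mathcal L(p)=\int(bp'+\tau_kp'')\,gw_a,\qquad\Lambda_k=\sup_{0\ne p\in\mathcal P_k}\frac{\mathcal L(p)^2}{\int p^2gw_a}.
$$

*(a) If $a\le1$ and $\tau_k=O(s(k)^{1/2}k^{a-3})$, then $\Lambda_k\le Cs(k)$ and*
$$
\Lambda_k=4^a\Gamma(a+1)^2\sum_\pm g(\pm1)\sum_{j=1}^kj^{1-2a}\Big(b(\pm1)\pm\frac{\tau_kj^2}2\Big)^2+o(s(k)).\tag{A.3}
$$

*(b) If $\tau_k=0$, and either $a>1$ or $b(1)=b(-1)=0$, then $\Lambda_k\le C$.*

*Here $C$ depends only on $a$, the bound on $\tau_k$, $\min g$, and the supremum and Lipschitz norms of $g$ and $b$.*

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(w_a)$. We first prove (A.3).

*Step 1: a derivative bound.* For $P\in\mathcal P_k$, the Jacobi differential equation gives
$$
\int P'^2w_{a+1}\le k(k+2a+1)\|P\|^2.
$$
The $k+1$ Gauss–Jacobi quadrature nodes satisfy $1-t^2\ge c/k^2$ (Szegő, 1975, Theorem 8.9.1). The quadrature is exact for $P'^2$ and $(1-t^2)P'^2$, so $\|P'\|\le Ck^2\|P\|$. Apply Cauchy–Schwarz, using the second bound if $a<1$ and the first if $a=1$. This gives
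$$
|\tau_k|\int|P'|w_a=o(s(k)^{1/2})\|P\|.\tag{A.4}
$$

*Step 2: removing $g$.* Fix $\varepsilon>0$. Choose a positive function $\rho$ with $|\rho^2g-1|\le\varepsilon$, and with $\rho^2g=1$ at $\pm1$. By Weierstrass's theorem we may take either $\rho$ or $1/\rho$ to be a polynomial, of degree $l$ say. Write $p=\rho P$. Then $\int p^2gw_a$ lies between $(1-\varepsilon)\|P\|^2$ and $(1+\varepsilon)\|P\|^2$.

With the first choice, every $P\in\mathcal P_{k-l}$ gives $p\in\mathcal P_k$. With the second, every $p\in\mathcal P_k$ gives $P\in\mathcal P_{k+l}$. The main term in (A.3) is $O(s(k))$, and $\varepsilon$ is arbitrary. It therefore suffices to prove (A.3) for the squared norm of $P\mapsto\mathcal L(\rho P)$ on $\mathcal P_{k\pm l}$.

*Step 3: reduction to the endpoints.* Define
$$
E_\pm^{(i)}(P)=\int\Big(\frac{1\pm t}2\Big)^iP^{(i)}w_a,\qquad i=1,2.
$$
If $\phi$ is Lipschitz and $\phi(\pm1)=0$, then $\phi w_a$ vanishes at $\pm1$ and $|(\phi w_a)'|\le Cw_a$. Integration by parts gives
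$$
\Big|\int\phi P^{(i)}w_a\Big|\le C\int|P^{(i-1)}|w_a.
$$
Expand the derivatives of $\rho P$. The leading terms of $\mathcal L(\rho P)$ are $\int bg\rho P'w_a$ and $\tau_k\int g\rho P''w_a$. From $bg\rho$ and $g\rho$ subtract the combinations of $((1\pm t)/2)^i$ that have the same endpoint values, with $i=1$ and $i=2$ respectively. We obtain
$$
\mathcal L(\rho P)=\mathcal L_0(P)+O\Big(\|P\|+|\tau_k|\int|P'|w_a\Big),\tag{A.5}
$$
where
$$
\mathcal L_0=\sum_\pm(g\rho)(\pm1)\big\{b(\pm1)E_\pm^{(1)}+\tau_kE_\pm^{(2)}\big\}.
$$
By (A.4), the remainder is $o(s(k)^{1/2})\|P\|$.

*Step 4: evaluation.* The $i$th derivative of the Jacobi polynomial $P_j^{(a,a)}$ is
$$
2^{-i}(j+2a+1)\cdots(j+2a+i)\,P_{j-i}^{(a+i,a+i)}.
$$
For $i=1,2$ and $j\ge i$, Rodrigues' formula and $j-i$ integrations by parts give
$$
\int(1-t)^a(1+t)^{a+i}P_{j-i}^{(a+i,a+i)}dt=\frac{2^{2a+i+1}\,\Gamma(a+1)\Gamma(j+a+1)\,(j-1)!}{(j-i)!\,\Gamma(j+2a+2)}.
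$$
Also
$$
\|P_j^{(a,a)}\|^2=\frac{2^{2a+1}\Gamma(j+a+1)^2}{(2j+2a+1)\,j!\,\Gamma(j+2a+1)}.
$$
Let $\pi_j$ be the orthonormal polynomials. For $j\ge1$ it follows that $E_+^{(1)}(\pi_j)=e_j$ and $E_+^{(2)}(\pi_j)=e_j\nu_j$, where
$$
e_j^2=\frac{2^{2a-1}\Gamma(a+1)^2(2j+2a+1)\,j!}{\Gamma(j+2a+1)}\sim4^a\Gamma(a+1)^2j^{1-2a},\qquad\nu_j=\frac{(j-1)(j+2a+2)}2.
$$
By parity, $E_-^{(i)}(\pi_j)=(-1)^{j+i}E_+^{(i)}(\pi_j)$. Hence $\mathcal L_0(\pi_0)=0$ and
$$
\mathcal L_0(\pi_j)=e_j\Big\{\sqrt{g(1)}\,\big(b(1)+\tau_k\nu_j\big)-(-1)^j\sqrt{g(-1)}\,\big(b(-1)-\tau_k\nu_j\big)\Big\}.
$$
The squared norm of $\mathcal L_0$ is $\sum_{j\le k\pm l}\mathcal L_0(\pi_j)^2$.

For $i=0,1,2$, the sequence $e_j^2\nu_j^i$ is asymptotic to a multiple of $j^{1-2a+2i}$. Its sum diverges, so its alternating sum is of smaller order than its sum. Moreover $|\tau_k|^i\sum_{j\le k}e_j^2\nu_j^i=O(s(k))$. Thus the terms mixing the two endpoints contribute $o(s(k))$. So does the change from $k\pm l$ to $k$. The remaining terms give (A.3).

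For the uniform bounds, use (A.5) with $\rho=1$, together with $\int p^2gw_a\ge(\min g)\|p\|^2$. This gives $\Lambda_k\le Cs(k)$ in (a). In (b), either $\mathcal L_0=0$ or $\sum_je_j^2<\infty$. $\square$

### 7.3 Proofs of theorems and corollaries

**Proof of Theorem 3.1.** Probabilities and expectations are under $(\vartheta_n,F_n)$. The quantities $S,u,D,G,B,A,\mathcal I_k$ are those at $(\vartheta_0,F)$.

*The pilot.* The coefficient estimates in Step 1 maximize smooth concave functions. Their gradients at the truth are $O_p(n_0^{-1/2})$, and by C1 their Hessians converge locally uniformly to nonsingular limits. The variance estimates are smooth functions of these estimates and of sample averages. Hence $\widetilde\vartheta-\vartheta_n=O_p(n_0^{-1/2})$. With probability tending to one,
$$
|\widetilde\vartheta-\vartheta_n|\le n^{-1/2}\log n.
$$

At most $Cn^{1/2}$ cubes meet the support of $X$. For $x$ in a retained cube, $\widehat G(x)-G(x)$ and $\widehat B(x)-B(x)$ consist of four errors.

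- Replacing $\widetilde\vartheta$ by $\vartheta_0$ costs $C^kn^{-1/4}$.
- Given the pilot values of $X$, each entry is then an average of at least $n^{1/4}$ independent terms bounded by $C^k$. By Hoeffding's inequality and a union bound, all entries are within $C^kn^{-1/10}$ of their conditional means, with probability tending to one.
- Replacing the conditional laws under $F_n$ by those under $F$ costs $C^kn^{-1/4}$.
- By C3, $G$ and $B$ vary by at most $\epsilon_n$ within a cube.

By Lemma A.1(a), $\|\widehat A-A\|\le\epsilon_n$ on the retained cubes.

By Chernoff's bound, all cubes of probability above $n^{-2/3}$ are retained, with probability tending to one. The discarded cubes then have total probability at most $Cn^{-1/6}$. They contain a fraction at most $Cn^{3/4}/n_0$ of the pilot. Finally, Chebyshev's inequality controls the pilot averages of $B^TA$ and of the conditional Fisher information. So on a pilot event of probability tending to one,
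$$
\sup_x\|\widehat A(x)\|\le C^k,\qquad\int\|\widehat A-A\|^2dF_n\le\epsilon_n,\qquad\|\widehat{\mathcal I}-\mathcal I_k\|\le\epsilon_n.\tag{A.6}
$$
From now on we condition on a pilot in this event.

*The mean.* The expression in braces in (2.4) has mean
$$
E\widetilde S+E\big[\widehat A^T\{m(V;\vartheta_n,\widetilde\vartheta)-m(V;\widetilde\vartheta,\widetilde\vartheta)\}\big].
$$
The first term is $(I+O(n^{-1/4}))(\vartheta_n-\widetilde\vartheta)$. By Lemma A.1(b), the difference of the two values of $m$ is $(D+O(\epsilon_n))(\vartheta_n-\widetilde\vartheta)$. By (A.6), the mean is therefore
$$
(\widehat{\mathcal I}+O(\epsilon_n))(\vartheta_n-\widetilde\vartheta)=\widehat{\mathcal I}(\vartheta_n-\widetilde\vartheta)+o(n^{-1/2}).
$$

*The source fluctuation.* Note that $\kappa\log\kappa=r-\kappa\log\log r$. By (A.6) and Lemma A.1(c), $n$ times the variance of the source average is at most
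$$
\frac nN(Ck)^k\le\exp\{\kappa(\log C-\log\log r)\}\to0.
$$

*The target fluctuation.* Put $\psi=S-A^Tu$. By (A.6), the $L^2$ distance between $\widetilde S-\widehat A^T\widetilde u$ and $\psi$ is at most $\epsilon_n$. Combining the three parts,
$$
\sqrt n\,\widehat{\mathcal I}(\widehat\vartheta-\vartheta_n)=\sqrt n\,(\mathbb P_Q-E)\psi+o_p(1).\tag{A.7}
$$

Under $(\vartheta_0,F)$, the score $S$ has conditional mean zero given $V$. Also $E_xu$ is the first column of $G(x)$, and the first row of $B(x)$ is zero. Hence $E_x[A^Tu]=0$. So under $(\vartheta_0,F)$, $\psi$ has mean zero and covariance $I+J_k$.

Under $(\vartheta_n,F_n)$, its covariance is $\mathcal I_k+O(\epsilon_n)$ and its third absolute moment is at most $C^k$. For large $n$ we have $\mathcal I_k\succeq\mathcal I_2\succ0$. Lyapunov's theorem, (A.6) and (A.7) complete the proof. $\square$

**Proof of Theorem 3.2.** We move $\vartheta$ and tilt $F$ so that the first $K$ conditional moments of the source response remain exactly fixed. All vectors are now formed with degree $K$. The expectation $E_x$ refers to $F$, and $u=u(\mu_0)$ with $\mu_0=\mu_{\vartheta_0}$.

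Fix $t\in\mathbb R$ and put
$$
\Delta=\frac{t\,\mathcal I_K^{-1}\lambda}{\sqrt{n\,v_K(\lambda)}},\qquad\vartheta_t=\vartheta_0+\Delta.
$$
Then $n\Delta^T\mathcal I_K\Delta=t^2$ and $\lambda^T\Delta=t\sqrt{v_K(\lambda)/n}$. By Lemma A.1(d), $|\Delta|=O(n^{-1/2})$.

*Step 1: the tilt.* Let $m_t=m(V;\vartheta_t,\vartheta_0)$. By Lemma A.1(b), $m_t=u+D\Delta+O(C^K|\Delta|^2)$. By Lemma A.1(a), the matrix $E_x[m_tu^T]=G(x)+O(C^K|\Delta|)$ is invertible for large $n$. Define
$$
q_t(x,z)=-u^T\big(E_x[m_tu^T]\big)^{-1}E_x[m_t-u].
$$
Then
$$
E_x[(1+q_t)m_t]=E_xu,\qquad q_t=-u^TA\Delta+O(C^K|\Delta|^2),\qquad\|q_t\|_\infty\le C^K|\Delta|.\tag{A.8}
$$
The first coordinate of the first identity gives $E_xq_t=0$. Thus $dF_t=(1+q_t)dF$ is a probability law with the same $X$-marginal as $F$, and $(\vartheta_t,F_t)\in\mathcal N_n$ for large $n$. The polynomials $U_0,\dots,U_K$ span $\mathcal P_K$. So the first $K$ moments of $Y^P$ given $X$ do not depend on $t$.

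*Step 2: the source cannot detect the change.* Fix $x$, and let $f_t$ be the density of $Y^P$ given $X=x$ under $(\vartheta_t,F_t)$. Let $\bar f$ be the density in (2.1) with linear predictor $E_x[\alpha_0^TV]$, and with variance $\sigma_0^2$ in the normal case. Denote its mean and variance by $\bar\mu$ and $\bar v$. Jensen's inequality, applied to the logarithm of the mixture, gives $f_0\ge c\bar f$.

Let $H_j$ be the orthonormal Hermite or Charlier polynomials of $\bar f$. They are complete in $L^2(\bar f)$, and $f_t/\bar f\in L^2(\bar f)$ for large $n$. Their generating functions give
$$
E_{\vartheta_t}[H_j(Y^P)\mid V]=\frac{M_j(\mu_t-\bar\mu,\delta)}{\sqrt{j!\,\bar v^j}},
$$
where $\mu_t=\mu_{\vartheta_t}$ and $\delta=\Delta_\sigma$. Put
$$
\rho_j=E_x\big[(1+q_t)M_j(\mu_t-\bar\mu,\delta)-M_j(\mu_0-\bar\mu,0)\big].
$$
By Step 1, $\rho_j=0$ for $j\le K$. By (A.1), (A.8) and the mean value theorem,
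$$
|\rho_j|\le C^{K+j}|\Delta|(1+j|\delta|)^{j/2}.
$$
Parseval's identity, $j!\ge(j/e)^j$ and $|\delta|\le1/K$ now give
$$
\int\frac{(f_t-f_0)^2}{f_0}\le C\sum_{j>K}\frac{\rho_j^2}{j!\,\bar v^j}\le C^K|\Delta|^2\sum_{j>K}\Big(\frac Cj+C|\delta|\Big)^j\le|\Delta|^2\Big(\frac CK\Big)^K.
$$
This bound is uniform in $x$. Multiplied by $N$, it is $O(e^r(C/K)^K)$, which tends to zero because $K\log K\sim(1+\varepsilon)r$. Hence the likelihood ratio of the whole source sample tends to one in $L^2$.

*Step 3: the target experiment.* Under $t=0$, the usual GLM expansion gives the conditional log-likelihood ratio
$$
\Delta^T\sum_iS_i-\tfrac n2\Delta^TI\Delta+o_p(1).
$$
The remainder $q_t+u^TA\Delta$ has mean zero and variance at most $C^K/n^2$. Also $n\|q_t\|_\infty^3\to0$, and $\sum_iq_t(V_i)^2$ has variance tending to zero. Therefore
$$
\sum_i\log(1+q_t(V_i))=-\Delta^T\sum_i(A^Tu)(V_i)-\tfrac n2\Delta^TJ_K\Delta+o_p(1).
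$$
The full log-likelihood ratio is thus $t\zeta_n-t^2/2+o_p(1)$, where
$$
\zeta_n=\frac{\lambda^T\mathcal I_K^{-1}\sum_i\psi_i}{\sqrt{n\,v_K(\lambda)}}\to_dN(0,1)
$$
by Lyapunov's theorem.

For experiments with this expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that any estimators $\widehat t_n$ satisfy
$$
\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}E_t\,\ell(\widehat t_n-t)\ge E\,\ell(\zeta).
$$
Apply this to $\widehat t_n=\sqrt{n/v_K(\lambda)}\,(T_n-\lambda^T\vartheta_0)$. $\square$

**Proof of Corollary 3.3.** The sequence $v_k(\lambda)=\sup_{h\neq0}(\lambda^Th)^2/h^T\mathcal I_kh$ is nonincreasing. Its limit is positive if $\lambda^Th\ne0$ for some $h\in\mathcal H$.

Now let $\lambda\perp\mathcal H$. The vectors $h_k=\mathcal I_k^{-1}\lambda$ are bounded, and $h_k^T\mathcal I_jh_k\le v_2(\lambda)$ for $2\le j\le k$. Every limit point of $h_k$ therefore lies in $\mathcal H$. Hence $v_k(\lambda)=\lambda^Th_k\to0$. Theorems 3.1 and 3.2 give (1).

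By Lemma A.1(a), $v_K(\lambda)\ge C^{-K}|\lambda|^2$. Theorem 3.2 gives (2). $\square$

**Proof of Theorem 3.4.** For fixed $x$, substitute $\mu=(\mu_++\mu_-)/2+Lt/2$. The supremum in (2.3) becomes $\Lambda_k$ of Lemma A.2, with
$$
g=(L/2)^{2a+1}g_x,\qquad b=2h^T\xi_x/L,\qquad\tau_k=2h_\sigma/L^2.
$$
If $a>1$, Lemma A.2(b) shows that $\mathcal H$ contains every $h$ with $h_\sigma=0$. Corollary 3.3 then applies.

Let $a\le1$. Decompose the parameter space orthogonally into $\mathcal R=\operatorname{range}\Omega$, the span of $e_\sigma$, and $\mathcal S=\{h:\Omega h=0,\ h_\sigma=0\}$. Let $W_k$ multiply these three spaces by $s(k)^{-1/2}$, $k^{a-3}$ and $1$ respectively. We find the limit of $W_k\mathcal I_kW_k$.

*The diverging block.* Fix $h\in\mathcal R$ and $\eta\in\mathbb R$, with $\eta=0$ if $e_\sigma=0$. Put $\eta_k=\eta\,s(k)^{1/2}k^{a-3}$. By Lemma A.2(a) and dominated convergence, the quadratic form of $J_k$ at $h+\eta_ke_\sigma$ equals
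$$
2\Gamma(a+1)^2\sum_{j=1}^kj^{1-2a}\sum_\pm E\Big[\omega_\pm\Big(h^T\xi_\pm\pm\frac{\eta_kj^2}{2L}\Big)^2\Big]+o(s(k)).
$$
After division by $s(k)$, this converges to
$$
h^T\Omega h+2\eta\,\frac{\Gamma(a+1)\sqrt{1-a}}{4-2a}\,h^Tb_*+\eta^2\,\frac{\Gamma(a+1)^2c_*}{12-4a}.\tag{A.9}
$$
The contribution of $I$ vanishes in the limit. If $e_\sigma\ne0$, minimizing (A.9) over $\eta$ gives $h^T\Omega_*h$, because $(1-a)(3-a)=(2-a)^2-1$. In either case this block is positive definite, and its Schur complement on $\mathcal R$ is $\Omega_*$.

*The bounded block.* If $h\in\mathcal S$, then $h^T\xi_\pm=0$ almost surely. By Lemma A.2(b), $h^TJ_kh$ is bounded. So on $\mathcal S$, the form $\mathcal I_k$ increases to a finite positive definite limit.

*The cross terms.* Put $\phi_k(h)=u^TAh\in L^2(F)$, formed with degree $k$. Then $\langle\phi_k(h),\phi_k(h')\rangle=h^TJ_kh'$. For $j\le k$, the function $\phi_j(h)$ is the orthogonal projection of $\phi_k(h)$ onto the functions that, given $X$, are polynomials of degree at most $j$ in $\mu$. In particular, $\phi_k(h)$ converges in $L^2(F)$ for $h\in\mathcal S$.

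Let $h\in\mathcal S$, $h'\perp\mathcal S$ and $h_k'=W_kh'$. Then $h_k'\to0$, and $\|\phi_k(h_k')\|$ is bounded by (A.9). For $j\le k$,
$$
h_k'^TJ_kh=h_k'^TJ_jh+\langle\phi_k(h_k'),\phi_k(h)-\phi_j(h)\rangle.
$$
Let $k\to\infty$ and then $j\to\infty$. This shows that $h_k'^TJ_kh\to0$. Clearly $h_k'^TIh\to0$ as well.

*Conclusion.* The matrix $W_k\mathcal I_kW_k$ converges to a positive definite matrix that is block diagonal for $\mathcal S^\perp\oplus\mathcal S$. We have
$$
v_k(\lambda)=(W_k\lambda)^T(W_k\mathcal I_kW_k)^{-1}W_k\lambda.
$$
If $\lambda$ has a nonzero component in $\mathcal S$, the limit is positive, which gives (2). If $\lambda\in\mathcal R$, then $s(k)v_k(\lambda)\to\lambda^T\Omega_*^+\lambda$, and Theorem 3.1 gives the limit law. Since $s(K)/s(\kappa)\to(1+\varepsilon)^{2-2a}$, Theorem 3.2 with $\varepsilon\downarrow0$ gives optimality.

For $\lambda\in\mathcal R$, block diagonality also gives $|\mathcal I_k^{-1}\lambda|=o(s(k)^{-1/2})$. So the contribution of $S$ in (A.7) is negligible, as stated in Remark 3.1. $\square$

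**Proof of Corollary 3.5.** For a Lipschitz function $\phi$ on the box, let $\phi^\sharp$ be the density of the image of $\phi(z)dz$ under $z\mapsto\theta^Tz$.

The function $\phi^\sharp$ is Lipschitz on its interval. This is immediate for $d_2=1$. For $d_2=2$, it is an integral over a segment whose endpoints move in a Lipschitz way, and it vanishes at both ends of the interval. For $d_2>2$, integrate the two-dimensional statement over the other coordinates.

At a small distance $t$ from either end, the slice of the box is a fixed simplex dilated by $t$ about $z_\pm$. Hence $\phi^\sharp$ is $t^{d_2-1}$ times a Lipschitz function of $t$, whose value at $0$ is a fixed positive multiple of $\phi(z_\pm)$.

Apply these facts to the conditional density of $Z$ and to its products with the coordinates of $z$. The image density is bounded below away from the ends. The map from $\theta^Tz$ to $\mu$ is smooth, with derivative bounded away from zero. So C4 holds with $a=d_2-1$, and $\xi_\pm$ is a positive multiple of $(X,z_\pm)$ in the coordinates of $\alpha$.

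The range of $\Omega$ is therefore the span of the vectors $(x,z_\pm)$. It contains $(0,z_+-z_-)$ and every $(x-x',0)$ with $x,x'$ in the support of $X$. For $d_2=1$ it is the whole space of $\alpha$, by C1. Theorem 3.4 and $\log\kappa\sim\log\log(N/n)$ give all three statements. $\square$

**Proof of Theorem 4.1.** (1) Now $K$ may be of order $\log n$, so we need better bounds than $C^K$.

Let $p\in\mathcal P_K$ have maximum modulus $M$ on $[\mu_-,\mu_+]$. Markov's inequality gives $|p'|\le2K^2M/L$ there. Hence $|p|\ge M/2$ on a subinterval of length $cK^{-2}$. By C4, this subinterval has conditional probability at least $K^{-C}$. Thus $M\le K^C(E_xp^2)^{1/2}$.

Markov's inequality gives a bound of the same form for $p'$ and $p''$. By the extremal growth of Chebyshev polynomials, these bounds persist within distance $K^{-2}$ of the interval.

The function $q_t$ does not depend on the basis of $\mathcal P_K$ used to define it. Use the orthonormal basis $G(x)^{-1/2}u$. Since $|\Delta|=o(K^{-2})$, Steps 1 and 3 of the proof of Theorem 3.2 hold with $K^C$ in place of $C^K$. It remains to replace Step 2.

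The functional
$$
\phi\mapsto E_x[(1+q_t)\phi(\mu_t)-\phi(\mu_0)]
$$
annihilates $\mathcal P_K$. It is bounded by $K^C|\Delta|\,\|\phi\|_{C^1}$, where the norm is taken over any fixed real neighbourhood of $[\mu_-,\mu_+]$.

Write the source density, with respect to its base measure, as $\exp\{\eta(\mu)y-\Psi(\eta(\mu))\}$. Put $f^*(y)=\max_\pm e^{\eta(\mu_\pm)y}$. Since $\Psi''>0$, the map $\eta=(\Psi')^{-1}$ is analytic near the relevant compact interval. So for small fixed $\varepsilon$, the density is analytic in $\mu$ on the complex $\varepsilon$-neighbourhood of $[\mu_-,\mu_+]$. There it is bounded by $Ce^{C'\varepsilon|y|}f^*(y)$, with $C'$ independent of $\varepsilon$.

Bernstein's theorem states that the Chebyshev coefficients of a bounded analytic function on an ellipse decay geometrically (DeVore and Lorentz, 1993, Chapter 7). Hence, on the real $\varepsilon/2$-neighbourhood, the density is within $Ce^{-cK}e^{C'\varepsilon|y|}f^*(y)$ of $\mathcal P_K$ in the $C^1$ norm. Therefore
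$$
|f_t(y)-f_0(y)|\le K^C|\Delta|\,e^{-cK}e^{C'\varepsilon|y|}f^*(y).
$$
By C4, the $\varepsilon$-neighbourhoods of both endpoints have probability bounded below. So $f_0(y)\ge ce^{-C'\varepsilon|y|}f^*(y)$. For small $\varepsilon$, the integral of $e^{3C'\varepsilon|y|}f^*(y)$ against the base measure is bounded uniformly in $x$. Thus
$$
N\int\frac{(f_t-f_0)^2}{f_0}\le K^Ce^{r-2cK},
$$
which tends to zero when $C_0>1/c$.

(2) The stated $U_j$ have conditional mean $\mu^j$. For any fixed $\varepsilon>0$, they satisfy
$$
|U_j(y)|\le C^jy^j/j!\le C_\varepsilon^je^{\varepsilon y}.
$$
The response has uniformly bounded exponential moments of small order. So Lemma A.1(c) holds with $C^k$ in place of $(Ck)^k$. The proof of Theorem 3.1 then requires only that finitely many terms of the forms $C^kn^{-c}$ and $C^kn/N$ tend to zero. Since $r=O(\log n)$, this holds for $k=\lfloor c_1r\rfloor$ with $c_1$ small. The rate follows from (1), because $s(c_1r)\asymp s(C_0r)\asymp s(r)$.

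(3) With the fixed degree $m$, the proof of Theorem 3.1 and Steps 1 and 3 of the proof of Theorem 3.2 apply unchanged, using $\mathcal I_1\succ0$. A law on $\{0,\dots,m\}$ is determined by its first $m$ moments. Hence $f_t=f_0$, which replaces Step 2. $\square$
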